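\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newcommand{\gm}{\gamma}
\newcommand{\dl}{\delta}
\newcommand{\ve}{\varepsilon}
\newcommand{\cf}{{\cal F}}
\newcommand{\cu}{{\cal U}}
\newcommand{\ce}{{\cal E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{ $\diamondsuit$ \medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Truncated Stochastic Approximation with Moving Bounds:\\ the Cost of Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the measurement errors are martingale differences, stochastic approximation may be truncated to arbitrary adapted convex sets that contain the root. We determine how far this extends to other state independent errors in dimension two or more. For regression functions of linear growth that point strongly towards the root, we find the necessary and sufficient condition on the errors for convergence under all such truncations. It is strictly stronger than the Kushner--Clark condition. For the recursive mean of stationary ergodic square integrable errors, we show that the worst mean square error is $O(1/n)$ if and only if Gordin's condition holds, and we compute the exact constant. For fractionally integrated errors, the worst mean square error of the recursive mean has the order of the square root of the untruncated one.
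\end{abstract}

\begin{center}
Keywords: {\small Stochastic approximation, Moving bounds, Kushner--Clark condition, Martingale approximation, Lower bounds}
\end{center}

\section{Introduction}

The stochastic approximation (SA) method of Robbins and Monro \cite{RM} finds a root $z^0\in\RR^m$ of a function from noisy evaluations. If $z^0$ is known to lie in a closed convex set $U_t$ at time $t$, it is natural to use the procedure
\begin{equation}\label{TSA}
Z_t=\big[\,Z_{t-1}+\gm_t\left(R_t(Z_{t-1})+\ve_t\right)\big]_{U_t},\qquad t=1,2,\dots,
\end{equation}
where $R_t(z^0)=0$, the $\ve_t$ are the errors, and $[y]_U$ is the point of $U$ nearest to $y$.

Sharia \cite{Sh} proved convergence of \eqref{TSA} for {\em admissible} truncations. These are adapted sequences of closed convex sets that eventually contain $z^0$, with no restriction on how they move. The errors in \cite{Sh} are martingale differences. If they do not depend on the state, it is enough that their conditional variances satisfy $\sum\gm_t^2\sigma_t^2<\infty$. Sharia and Zhong obtained rates of convergence for the same class of truncations \cite{SZ1}, and asymptotic linearity when the truncations eventually stop \cite{SZ2}.

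Without truncations the martingale assumption can be relaxed a great deal. The condition of Kushner and Clark \cite{KC} is then necessary and sufficient for convergence, under standard assumptions on the regression function (see \cite{KH}, \cite{WCK}, and \cite{Chen} for procedures with restarts). Long range dependent errors are treated in \cite{AB} and \cite{CYOB}. For a Hurst index $H>1/2$, the latter paper bounds the mean square error by $O(t^{2H-2})$. Markovian errors have been combined with moving bounds by Andrieu and Vihola \cite{AV}, but their sets increase with $t$, as in \cite{Andr}.

A projection onto a convex set containing $z^0$ never increases the distance to $z^0$. One might therefore expect the results for untruncated procedures to hold for all admissible truncations. We show that this is false for $m\ge2$, and we find what holds instead. Throughout, the errors are state independent, the step sizes are deterministic scalars, and $R_t$ satisfies the growth and drift condition (R) below.

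First, convergence under all admissible truncations is equivalent to a decomposition $\gm_t\ve_t=b_t+g_t-g_{t-1}$ in which the sums of $\|b_t\|+\|g_t\|^2$, over successive time windows of unit total step size, tend to zero (Theorem \ref{NS}). The Kushner--Clark condition asks the same of $b_t$, but of $g_t$ it asks only that $g_t\to0$. In Example 1 both $\sum\gm_t\ve_t$ and $\sum\gm_t^2\|\ve_t\|^2$ converge, and yet admissible truncations send $Z_t$ to infinity.

Second, for stationary errors and polynomial step sizes, we bound the worst error from both sides in terms of a forecast of the next $\gm_t^{-1/2}$ errors (Theorem \ref{Rate}). The bounds match for linear processes, under the usual restriction on $c$ when $\gm_t=c/t$. Consider the recursive mean, that is, $R_t(z)=z^0-z$ and $\gm_t=1/t$. For fractionally integrated errors with any Hurst index $H\ne1/2$, the order of its mean square error changes from $t^{2H-2}$ to $t^{H-1}$ in the worst case (Example 4).

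Third, for the recursive mean of stationary ergodic square integrable errors, and adapted sets that always contain $z^0$, we prove that
\begin{equation}\label{main}
\lim_{n\to\infty}\ n\,\sup_{U}E\|Z_n-z^0\|^2=\tr\Sigma+\tr\Gamma-\lambda_{\min}(\Gamma)
\end{equation}
if $\ve_t$ has Gordin's decomposition $d_t+h_{t-1}-h_t$ into a martingale difference and a coboundary in $L^2$. Here $\Sigma$ and $\Gamma$ are the covariance matrices of $d_t$ and $h_t$. If there is no such decomposition, the limit is infinite (Theorem \ref{Exact}). The untruncated constant is $\tr\Sigma$, so martingale differences are the only errors for which the worst case is of order $1/n$ with the untruncated constant.

The sets in our lower bounds are constructed using $z^0$, as admissibility permits. Thus the results describe the limits of any theory that assumes only admissibility. They do not say that a particular statistical choice of bounds performs badly.

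Several of our tools are classical. Projections onto slowly turning lines rotate a vector with little loss of length. This is familiar from the quantum Zeno effect and from divergent products of projections \cite{KP}. The martingale--coboundary decomposition is due to Gordin \cite{Gor}, and we use its resolvent version from \cite{KV} and \cite{MW}. Shifting the iterates by a correction term is standard in SA (see \cite{BMP}, \cite{WCK}).

Sections 2.1 and 2.2 contain the notation and two lemmas on truncations. The three theorems occupy Sections 2.3--2.5, and Section 2.6 gives examples. Section 3 contains the technical parts of the proof of Theorem \ref{Exact}.

\section{Convergence and rates}

\subsection{Main objects and notation}

We consider \eqref{TSA} with a non-random starting value $Z_0\in\RR^m$ and non-random $\gm_t>0$ such that $\gm_t\to0$ and $\sum\gm_t=\infty$. The following condition is assumed everywhere.
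\begin{description}
\item[(R)] There are constants $K,\mu>0$ such that, for all $t$ and $z$,
$$
\|R_t(z)\|\le K\|z-z^0\|,\qquad (z-z^0)^TR_t(z)\le-\mu\|z-z^0\|^2 .
$$
\end{description}
As in \cite{Sh}, a sequence $U=(U_t)$ of non-empty closed convex sets is {\em admissible} if $[z]_{U_t}$ is $\cf_t$-measurable for all $t$ and $z$, and almost surely $z^0\in U_t$ for all large $t$. Let $\dl=(\dl_t)$ be non-random, with $0\le\dl_t\to0$. We say that $U$ has {\em margin} $\dl$ if, for all large $t$, $U_t$ contains the closed ball with centre $z^0$ and radius $\dl_t$. Every admissible sequence has margin $0$.

The Euclidean norm is $\|\cdot\|$ and the $L^p$ norm is $\|\cdot\|_p$. We write $\Delta x_t=x_t-x_{t-1}$ and $[x]^\pm=\max(\pm x,0)$. The coordinates of $x$ in the standard basis $e_1,\dots,e_m$ are $x^i$, and ${\bf 1}$ is the identity matrix. The relation $x\asymp y$ means that $x/y$ lies between two positive constants.

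\medskip\noindent{\bf\em Convention.} {\em In all proofs and examples the origin is placed at $z^0$. We denote by $Y_t$ the vector inside the brackets in \eqref{TSA}. The letter $C$ stands for positive constants that depend neither on time nor on the truncation sequence.}

\subsection{Truncation lemmas}

\begin{lemma}\label{Up}
Let $U$ be a closed convex set containing the closed ball with centre $0$ and radius $\dl\ge0$. Put $z=[y]_U$ and $p=y-z$. Then $p^Tz\ge\dl\|p\|$, and for every $g\in\RR^m$,
\begin{align}
\|z+g\|^2&=\|y+g\|^2+\|g\|^2-\|p+g\|^2-2p^Tz\label{id}\\
&\le\|y+g\|^2+\left([\|g\|-\dl]^+\right)^2.\label{ineq}
\end{align}
\end{lemma}

\pf We have $p^T(x-z)\le0$ for all $x\in U$. Maximising over the ball gives the first assertion. Expanding $\|z+g+p\|^2$ gives \eqref{id}. The last three terms in \eqref{id} add up to at most $2\|p\|(\|g\|-\dl)-\|p\|^2$, which implies \eqref{ineq}.\epf

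For a unit vector $u$, define the half-cylinder
$$
{\cal C}(u,\dl)=\{ru+x:\ r\ge-\dl,\ u^Tx=0,\ \|x\|\le\dl\}.
$$
It contains the ball with centre $0$ and radius $\dl$, and it is a ray when $\dl=0$.

\begin{lemma}\label{Low}
Let $z^0=0$, $U_t={\cal C}(u_t,\dl_t)$ and $r_t=u_t^TZ_t$. Then $-\dl_t\le r_t\le\|Z_t\|\le r_t+3\dl_t$, and for $t\ge2$,
\begin{equation}\label{steer}
\Delta r_t\ge\gm_tu_t^T\ve_t-\dl_{t-1}\|\Delta u_t\|-\tfrac12\|Z_{t-1}\|\,\|\Delta u_t\|^2-K\gm_t\|Z_{t-1}\|.
\end{equation}
\end{lemma}

\pf The set $U_t$ is an orthogonal product of a half-line and a ball. So $Z_t=r_tu_t+x_t$, where $r_t=\max(-\dl_t,u_t^TY_t)$, $u_t^Tx_t=0$ and $\|x_t\|\le\dl_t$. This gives the first assertion. Also,
$$
u_t^TZ_{t-1}=r_{t-1}\left(1-\tfrac12\|\Delta u_t\|^2\right)+(\Delta u_t)^Tx_{t-1}.
$$
Now \eqref{steer} follows from $r_t\ge u_t^TY_t$ and (R).\epf

When $\dl_t=0$, the price of turning in \eqref{steer} is quadratic in the angle. All our lower bounds rest on this fact. For $m\ge2$ we shall use the unit vectors
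\begin{equation}\label{phi}
\varphi_i^\pm(w)=\frac w{\sqrt2}\,e_i\pm\sqrt{1-\frac{w^2}2}\;e_{i+1},\qquad |w|\le1,\quad e_{m+1}=e_1 .
\end{equation}
The maps $\varphi_i^+$ and $\varphi_i^-$ are $1$-Lipschitz, and their average is $we_i/\sqrt2$.

\subsection{Necessary and sufficient conditions}

Nothing is random in this subsection. For random errors the results apply to each realisation, with no measurability requirement on the sets.

Let $n_0=0$, and let $n_k$ be the first integer for which the sum of $\gm_t$ over the window $I_k=\{n_{k-1}+1,\dots,n_k\}$ is at least $1$. These sums tend to $1$. Call a non-negative sequence {\em negligible} if its sum over $I_k$ tends to $0$ as $k\to\infty$. Consider the following conditions.
\begin{description}
\item[(KC)] $\max_{n\in I_k}\big\|\sum_{t=n_{k-1}+1}^n\gm_t\ve_t\big\|\to0$ as $k\to\infty$.
\item[(D$_\dl$)] $\gm_t\ve_t=b_t+\Delta g_t$, where $\|b_t\|+\left([\|g_t\|-\dl_t]^+\right)^2$ is negligible.
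\end{description}
The Kushner--Clark condition (KC) holds if and only if (D$_\dl$) holds for {\em some} $\dl_t\to0$. Indeed, (D$_\dl$) forces $g_t\to0$ and so implies (KC). Conversely, under (KC) take
$$
b_t=\gm_t\,\frac{\sum_{s\in I_k}\gm_s\ve_s}{\sum_{s\in I_k}\gm_s}\quad(t\in I_k),\qquad g_t=\sum_{s\le t}(\gm_s\ve_s-b_s),\qquad\dl_t=\|g_t\|.
$$

\begin{theorem}\label{NS}
Suppose that {\rm (R)} holds.
\begin{description}
\item[(1)] If {\rm (D$_\dl$)} holds, then $Z_t\to z^0$ for every starting value and every truncation sequence with margin $\dl$.
\item[(2)] Let $m\ge2$. If, for some starting value, $Z_t\to z^0$ for every truncation sequence with margin $\dl$, then {\rm (D$_{\dl'}$)} holds with $\dl'_t=\sqrt{2m}\,\dl_t$.
\item[(3)] Convergence to $z^0$ under all admissible truncations is equivalent to {\rm (D$_0$)} if $m\ge2$, and to {\rm (KC)} if $m=1$.
\end{description}
\end{theorem}

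\pf {\bf (1)} Put $X_t=Z_t-g_t$ and $V_t=\|X_t\|^2$. Then
$$
Y_t-g_t=X_{t-1}+\gm_tR_t(Z_{t-1})+b_t .
$$
Expand the square and use (R), the inequality $\|Z_{t-1}\|^2\ge V_{t-1}/2-\|g_{t-1}\|^2$, and $g_t,b_t\to0$. For large $t$ we obtain
\begin{equation}\label{pre}
\|Y_t-g_t\|^2\le(1-\mu\gm_t+\beta_t)V_{t-1}+\beta_t,
\end{equation}
where $\beta_t=C(\gm_t\|g_{t-1}\|+\gm_t^2+\|b_t\|)$ is negligible. By \eqref{ineq},
\begin{equation}\label{rec}
V_t\le(1-\mu\gm_t+\beta_t)V_{t-1}+\beta'_t
\end{equation}
for large $t$, with a negligible $\beta'_t$. Iterating over $I_k$ gives
$$
V_{n_k}\le e^{-\mu+o(1)}V_{n_{k-1}}+o(1),\qquad \max_{t\in I_k}V_t\le(1+o(1))V_{n_{k-1}}+o(1).
$$
Hence $V_t\to0$, and so $Z_t\to0$.

\medskip\noindent{\bf (2)} Let $u_t$ be any unit vectors with $\sup_k\sum_{t\in I_k}\|\Delta u_t\|^2<\infty$, and take $U_t={\cal C}(u_t,\dl_t)$. By assumption $Z_t\to0$. Summing \eqref{steer} over $I_k$, we find that
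\begin{equation}\label{test}
\limsup_{k\to\infty}\sum_{t\in I_k}\left(\gm_tu_t^T\ve_t-\dl_{t-1}\|\Delta u_t\|\right)\le0 .
\end{equation}
We derive the decomposition from \eqref{test} by duality.

Fix a coordinate $i$ and put $I'_k=I_k\setminus\{n_k\}$. For $w\in[-1,1]^{I_k}$ define
$$
L_k(w)=\sum_{t\in I_k}\gm_t\ve^i_tw_t-\sqrt2\sum_{t\in I'_k}\dl_t|\Delta w_{t+1}|,\qquad J_k(w)=\sum_{t\in I'_k}(\Delta w_{t+1})^2 .
$$
Let $N_k\ge0$ be the maximum of $L_k$ subject to $J_k\le1$. Join the maximisers into one sequence $(w_t)$. Both sequences $u_t=\varphi_i^\pm(w_t)$ satisfy $\sum_{t\in I_k}\|\Delta u_t\|^2\le5$. The average of the two corresponding sums in \eqref{test} is at least $N_k/\sqrt2-2\dl_{n_{k-1}}$. Therefore $N_k\to0$.

Now minimise the convex coercive function
$$
F_k(g)=\sum_{t\in I_k}|\gm_t\ve_t^i-\Delta g_t|+\sum_{t\in I'_k}\left([|g_t|-\sqrt2\,\dl_t]^+\right)^2
$$
over real $g_t$ with $g_{n_{k-1}}=g_{n_k}=0$. By summation by parts, the first sum is
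$$
\max_{w\in[-1,1]^{I_k}}\Big\{\sum_{t\in I_k}\gm_t\ve_t^iw_t+\sum_{t\in I'_k}g_t\Delta w_{t+1}\Big\}.
$$
The cube is compact, so the minimax theorem allows us to minimise over $g$ first. Since $\min_g\{gx+([|g|-d]^+)^2\}=-d|x|-x^2/4$ for $d\ge0$,
$$
\min F_k=\max_{w\in[-1,1]^{I_k}}\{L_k(w)-J_k(w)/4\}.
$$
By homogeneity, $L_k(w)\le N_k\max(1,J_k(w)^{1/2})$. Hence $\min F_k\le N_k+N_k^2\to0$.

Join the minimisers for all $k$ and $i$ into a vector sequence $g_t$, and put $b_t=\gm_t\ve_t-\Delta g_t$. The ball of radius $\sqrt{2m}\,\dl_t$ contains the cube $[-\sqrt2\dl_t,\sqrt2\dl_t]^m$, so
$$
\left([\|g_t\|-\sqrt{2m}\,\dl_t]^+\right)^2\le\sum_{i=1}^m\left([|g^i_t|-\sqrt2\,\dl_t]^+\right)^2 .
$$
Thus (D$_{\dl'}$) holds.

\medskip\noindent{\bf (3)} For $m\ge2$, take $\dl=0$ in (1) and (2). Let $m=1$. If the untruncated procedure converges, then summing $\gm_t\ve_t=\Delta Z_t-\gm_tR_t(Z_{t-1})$ gives (KC).

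Conversely, (KC) gives a decomposition with $|b_t|$ negligible and $g_t\to0$, so \eqref{pre} holds. For large $t$ the point $Z_t$ lies between $0$ and $Y_t$, and so $V_t\le\max(g_t^2,|Y_t-g_t|^2)$. For each $\theta\in(0,1)$, the sequence $[V_t-\theta]^+$ therefore satisfies \eqref{rec} for large $t$, with $\beta'_t=2\beta_t$. Hence it tends to zero, and $Z_t\to0$.\epf

\subsection{Rate of convergence}\label{RS}

In this subsection and the next the errors are stationary. Let $\Theta$ be an invertible ergodic measure preserving map of $(\Omega,\cf,P)$, and suppose that $\cf_t=\Theta^{-t}\cf_0$ increases with $t\in\mathbb Z$. For an $\cf_0$-measurable $f$, write $f_t=f\circ\Theta^t$. We assume that $\ve_t=\ve_0\circ\Theta^t$, where $\ve_0$ is $\cf_0$-measurable, $E\ve_0=0$ and $\|\ve_0\|_2<\infty$. The functions $R_t$ are ${\cal B}(\RR^m)\times\cf_{t-1}$-measurable, and the constants in (R) are non-random.

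Let $\cu$ be the class of admissible sequences with $z^0\in U_t$ for {\em all} $t$. Some restriction on the early sets is needed for moments to exist. The worst mean square error at time $n$ is
$$
\ce_n=\sup_{U\in\cu}E\|Z_n-z^0\|^2 .
$$
The operator $Qf=E\{f_1\mid\cf_0\}$ is a contraction of $L^p(\cf_0)$. For $0<\eta\le1$ and $p=1,2$ put
$$
h^\eta=\sum_{j=1}^\infty(1-\eta)^{j-1}E\{\ve_j\mid\cf_0\},\qquad q_p(\eta)=\|h^\eta\|_p .
$$
Thus $h^\eta$ is a forecast of the sum of about $1/\eta$ future errors, and
\begin{equation}\label{res}
h^\eta=Q\ve_0+(1-\eta)Qh^\eta .
\end{equation}
Subtracting two such identities gives $\eta\|h^\eta-h^{\eta'}\|_p\le|\eta-\eta'|\,q_p(\eta')$ for all $\eta,\eta'$. Consequently, for $\eta'\le\eta$,
\begin{equation}\label{reg}
\begin{gathered}
\|h^{\eta'}-h^\eta\|_p\le(\eta/\eta'-1)\,q_p(\eta),\\
q_p(\eta)\le2q_p(\eta'),\qquad \eta'q_p(\eta')\le\eta\,q_p(\eta).
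\end{gathered}
\end{equation}
In particular, $q_p(\eta)\ge q_p(1)/2>0$ unless $\ve_t$ is a martingale difference.

\begin{theorem}\label{Rate}
Suppose that {\rm (R)} holds, $\gm_t=ct^{-a}$ with $0<a\le1$, and the stationary sequence $\ve_t$ is not a martingale difference.
\begin{description}
\item[(1)] Let $\eta_t=t^{-a/2}$. If $a<1$, or if $a=1$ and $2\mu c>1$, then
$$
\ce_t^{1/2}\le C\eta_t\,q_2(\eta_t).
$$
\item[(2)] Let $m\ge2$, $\eta_t=t^{-\tau}$ with $a/2\le\tau<a$, and $0\le\dl_t=o(\gm_tq_1(\eta_t))$. There are $2m$ predictable sequences in $\cu$ with margin $\dl$ such that the corresponding procedures satisfy, for all large $t$,
$$
\frac1{2m}\sum_{j=1}^{2m}E\|Z^{(j)}_t-z^0\|\ge C^{-1}\eta_t\,q_1(\eta_t).
$$
\end{description}
\end{theorem}

\pf In both parts put $G_t=\gm_{t+1}h_t^{\eta_{t+1}}$. By \eqref{res},
$$
G_{t-1}=E\{\gm_t\ve_t+\gm_t(1-\eta_t)h_t^{\eta_t}\mid\cf_{t-1}\}.
$$
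The relative increments of $\gm_t$ and $\eta_t$ are $O(1/t)$. So \eqref{reg} gives
\begin{equation}\label{G}
E\{\gm_t\ve_t+(1-\eta_{t+1})G_t\mid\cf_{t-1}\}=G_{t-1}+\vartheta_t,
\end{equation}
where, for $p=1,2$,
\begin{equation}\label{Gb}
\|G_{t-1}\|_p+\|G_t\|_p+t\|\vartheta_t\|_p\le C\gm_tq_p(\eta_t).
\end{equation}

\noindent{\bf (1)} Put $X_t=Z_t+G_t$, $v_t=E\|X_t\|^2$ and $D_t=\gm_t\ve_t+\Delta G_t$. Since $\|Z_t\|\le\|Y_t\|$, each $v_t$ is bounded uniformly over $\cu$. Recall that $q_2$ is bounded away from zero. Thus \eqref{G} and \eqref{Gb} give
$$
\|D_t\|_2\le C\gm_tq_2(\eta_t),\qquad \|E\{D_t\mid\cf_{t-1}\}\|_2\le C\gm_t^{3/2}q_2(\eta_t).
$$
By \eqref{ineq},
\begin{equation}\label{XX}
\|X_t\|^2\le\|X_{t-1}+\gm_tR_t(Z_{t-1})+D_t\|^2+\|G_t\|^2 .
\end{equation}
For each $\theta>0$, with $C$ depending on $\theta$,
\begin{align*}
X_{t-1}^TR_t(Z_{t-1})&\le-(\mu-\theta)\|X_{t-1}\|^2+C\|G_{t-1}\|^2,\\
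EX_{t-1}^TD_t&\le\theta\gm_tv_{t-1}+C\gm_t^2q_2(\eta_t)^2 .
\end{align*}
Choose $0<\nu'<\nu<2\mu$ such that $\gm_{t-1}-\gm_t\le\nu'\gm_t\gm_{t-1}$ for large $t$. This is possible by the assumption on $a$ and $c$. Expanding \eqref{XX} with a small $\theta$, we get
$$
v_t\le(1-\nu\gm_t)v_{t-1}+C\gm_t^2q_2(\eta_t)^2
$$
for all $t$ beyond some $t_0$. For $t\le n$ we have $q_2(\eta_t)\le2q_2(\eta_n)$. Induction on $t$ now gives $v_t\le C\gm_tq_2(\eta_n)^2$ for $t_0\le t\le n$, with $C$ independent of $n$. Take $t=n$ and use \eqref{Gb}.

\medskip\noindent{\bf (2)} Write $\rho_t=\eta_tq_1(\eta_t)$. This sequence is non-increasing by \eqref{reg}. Define
$$
w_0=0,\qquad w_t=(1-\eta_t)w_{t-1}+\eta_t\operatorname{sign}(G_{t-1}),
$$
where the sign is taken in each coordinate. The process $w_t$ is predictable, $|w_t^i|\le1$ and $|\Delta w_t^i|\le2\eta_t$. Put $B_t=(1-\eta_{t+1})Ew_t^TG_t$. By \eqref{G}, \eqref{Gb} and $t\eta_t\to\infty$,
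\begin{equation}\label{gain}
\gm_tEw_t^T\ve_t=Ew_t^TG_{t-1}+Ew_t^T\vartheta_t-B_t\ge(1-o(1))\gm_t\rho_t-\Delta B_t .
\end{equation}
Moreover, $|B_t|\le C\gm_tq_1(\eta_t)$, and the same bound holds for $|B_{t-1}|$. This bound is $o(\rho_t)$ because $\tau<a$.

The $2m$ sequences are $U_t={\cal C}(u_t,\dl_t)$ with $u_t=\varphi_i^\pm(w_t^i)$. The average of the $2m$ vectors $u_t$ is $\kappa w_t$, where $\kappa=1/(m\sqrt2)$. Each of them satisfies $\|\Delta u_t\|\le2\eta_t\le C\sqrt{\gm_t}$. Let $\bar r_t$ be the average of the $2m$ values of $Er_t$. By Lemma \ref{Low}, for some constant $L>0$,
$$
\bar r_t\ge(1-L\gm_t)\bar r_{t-1}+\kappa\gm_tEw_t^T\ve_t-C\eta_t\dl_{t-1}.
$$
The last term is $o(\gm_t\rho_t)$. By \eqref{gain}, the sequence $y_t=\bar r_t+\kappa B_t$ therefore satisfies
$$
y_t\ge(1-L\gm_t)y_{t-1}+\kappa\gm_t\rho_t/2
$$
for large $t$. Iterate this from $s=\lfloor t/2\rfloor$ to $t$ and use the monotonicity of $\rho$:
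$$
y_t\ge\Pi\,y_s+\frac\kappa{2L}(1-\Pi)\rho_t,\qquad 0\le\Pi=\prod_{j=s+1}^t(1-L\gm_j)\le e^{-Lc/2}.
$$
By \eqref{reg}, $[y_s]^-\le\dl_s+\kappa|B_s|\le C\gm_tq_1(\eta_t)=o(\rho_t)$. Hence $\bar r_t\ge\rho_t/C$ for large $t$. It remains to recall that $\|Z_t\|\ge r_t$.\epf

\begin{corollary}\label{Lin}
Let $m\ge2$, and let $R_t$ and $\gm_t$ be as in Theorem \ref{Rate}(1). Suppose that $\ve_t=\sum_{j\ge0}A_j\xi_{t-j}$, where the $\xi_t$ are i.i.d.\ with mean zero and covariance ${\bf 1}$, and $\cf_t=\sigma(\xi_s,\,s\le t)$. Suppose also that the $A_j$ are real and square summable, and that $A_j\ne0$ for some $j\ge1$. Put $A(z)=\sum A_jz^j$ and $\lambda=1-t^{-a/2}$. Then, as $t\to\infty$,
$$
t^{a}\,\ce_t\asymp\sum_{k=0}^\infty\Big(\sum_{j=1}^\infty\lambda^{j-1}A_{k+j}\Big)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\left|\frac{A(e^{ix})-A(\lambda)}{e^{ix}-\lambda}\right|^2dx .
$$
\end{corollary}

\pf Denote the inner sum by $c_k$, so that $h^{1-\lambda}=\sum_kc_k\xi_{-k}$. Let $s_k$ be independent random signs. Symmetrisation, Jensen's inequality and Khinchine's inequality give
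$$
E\Big|\sum c_k\xi^1_{-k}\Big|\ge\tfrac12\,E|\xi_0^1|\;E\Big|\sum c_ks_k\Big|\ge C^{-1}\Big(\sum c_k^2\Big)^{1/2}.
$$
Thus $q_1\asymp q_2$, and the two parts of Theorem \ref{Rate} match when $\tau=a/2$ and $\dl=0$. The equality is Parseval's identity for $\sum c_kz^k=(A(z)-A(\lambda))/(z-\lambda)$.\epf

\subsection{Exact loss of efficiency}

We keep the assumptions on the errors from the beginning of Section \ref{RS}, and take
\begin{equation}\label{mean}
R_t(z)=z^0-z,\qquad\gm_t=1/t .
\end{equation}
Without truncations, $Z_n$ is the mean of the observations $z^0+\ve_t$, $t\le n$. Gordin's condition reads as follows.
\begin{description}
\item[(G)] There is an $\cf_0$-measurable $h\in L^2$ with $Eh=0$ such that $d_t=\ve_t+h_t-h_{t-1}$ is a martingale difference.
\end{description}
Equivalently, $h=Q\ve_0+Qh$. By the ergodic theorem, $Qf=f$ and $Ef=0$ imply $f=0$, so $h$ is unique. Put $\Sigma=Ed_1d_1^T$ and $\Gamma=Ehh^T$. Under (G), the untruncated procedure satisfies $nE\|Z_n-z^0\|^2\to\tr\Sigma$.

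\begin{theorem}\label{Exact}
Let $m\ge2$, let \eqref{mean} hold, and let the errors be stationary, ergodic, centred and square integrable. Then
$$
\lim_{n\to\infty}n\,\ce_n=\begin{cases}\tr\Sigma+\tr\Gamma-\lambda_{\min}(\Gamma)&\text{if {\rm (G)} holds},\\ \infty&\text{otherwise},\end{cases}
$$
where $\lambda_{\min}$ denotes the smallest eigenvalue.
\end{theorem}

\pf The two lower bounds are proved in Section \ref{App}. Here we assume (G) and prove the upper bound. For each $n$ take any sequence in $\cu$, possibly depending on $n$. The process $S_t=tZ_t$ satisfies
$$
S_0=0,\qquad S_t=[S_{t-1}+\ve_t]_{tU_t}.
$$
Put $p_t=\ve_t-\Delta S_t$, $X_t=S_t+h_t$ and $x_t=S_{t-1}+\ve_t+h_t=X_{t-1}+d_t$. By \eqref{id},
\begin{equation}\label{step}
\|X_t\|^2-\|x_t\|^2=\|h_t\|^2-\|p_t+h_t\|^2-2p_t^TS_t,\qquad p_t^TS_t\ge0 .
\end{equation}
Since $d_t$ is a martingale difference,
\begin{equation}\label{energy}
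E\|X_n\|^2=\tr\Gamma+n(\tr\Sigma+\tr\Gamma)-\sum_{t=1}^nE\left\{\|p_t+h_t\|^2+2p_t^TS_t\right\}.
\end{equation}
Both the left hand side and the sum are non-negative. Therefore
\begin{equation}\label{apr}
E\|S_n\|^2\le Cn,\qquad\sum_{t=1}^nE\|\Delta S_t\|^2\le Cn .
\end{equation}

Let $M=n^{1/4}$ and $\Lambda=\tr\Gamma-\lambda_{\min}(\Gamma)$. Define
$$
V(x)=\left([\|x\|-2M]^+\right)^2,\qquad\Phi(s)=\min\Big(1,\frac{\|s\|}M\Big)\Big({\bf 1}-\frac{ss^T}{\|s\|^2}\Big),\quad\Phi(0)=0 .
$$
The function $V$ is the squared distance to a convex set, so its gradient is $2$-Lipschitz. Hence
\begin{equation}\label{V1}
EV(x_t)\le EV(X_{t-1})+\tr\Sigma .
\end{equation}
We claim that
\begin{equation}\label{V2}
V(X_t)-V(x_t)\le h_t^T\Phi(S_t)h_t+\|h_t\|^2\,\mathbb I\{\|h_t\|>M\}.
\end{equation}
This is clear if $\|X_t\|\le2M$. As a function of $\|x\|^2$, $V$ is non-decreasing and $1$-Lipschitz. So the left hand side is at most $[\|X_t\|^2-\|x_t\|^2]^+$, and \eqref{step} settles the case $\|h_t\|>M$.

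In the remaining case $\|S_t\|>M\ge\|h_t\|$. With $u=S_t/\|S_t\|$ we have $u^Tp_t\ge0$, and so
$$
\|p_t+h_t\|^2+2p_t^TS_t\ge(u^Tp_t+u^Th_t)^2+2\|S_t\|\,u^Tp_t\ge(u^Th_t)^2 .
$$
Together with \eqref{step}, this proves \eqref{V2}.

The entries of $\Phi$ are bounded by $1$ and are $C/M$-Lipschitz. By \eqref{apr}, the averaging lemma in the Appendix (Lemma \ref{Av}(2)) applies to the entries of $\Phi(S_t)$. It gives
$$
\frac1n\sum_{t=1}^nEh_t^T\Phi(S_t)h_t=\frac1n\sum_{t=1}^nE\tr(\Phi(S_t)\Gamma)+o(1)\le\Lambda+o(1).
$$
Summing \eqref{V1} and \eqref{V2}, we obtain $EV(X_n)\le n(\tr\Sigma+\Lambda+o(1))$. The upper bound follows from $\|S_n\|\le V(X_n)^{1/2}+2M+\|h_n\|$.\epf

\begin{remark}
For $m\ge2$, the excess $\tr\Gamma-\lambda_{\min}(\Gamma)$ vanishes if and only if $h=0$, that is, if and only if the errors are martingale differences.
\end{remark}

\begin{remark}
The supremum in $\ce_n$ is taken for each $n$ separately. If {\rm (G)} fails, there is also a single sequence in $\cu$ with $\limsup nE\|Z_n-z^0\|^2=\infty$. Indeed, truncation to $\{z^0\}$ resets $S_t$ to zero. By stationarity, we may then join shifted, nearly extremal sequences with rapidly increasing horizons.
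\end{remark}

\subsection{Examples}

In all the examples \eqref{mean} holds and $m\ge2$. Note that $n_k/n_{k-1}\to e$.

\medskip\noindent{\bf Example 1}\quad Identify $\RR^2$ with the complex plane, and let
$$
\ve_t=t^\alpha e^{it^\beta},\qquad0<\beta<1,\quad0\le\alpha<\min(\beta,1-\beta).
$$
Put $g_t=(i\beta)^{-1}t^{\alpha-\beta}e^{it^\beta}$ for $t\ge1$, and $g_0=0$. By Taylor's formula,
$$
b_t=\gm_t\ve_t-\Delta g_t=O(t^{\alpha-\beta-1}+t^{\alpha+\beta-2}),
$$
which is summable. So $\sum\gm_t\ve_t$ converges, (KC) holds, and the untruncated procedure converges. Also, $\sum\gm_t^2\|\ve_t\|^2<\infty$. If $\alpha<\beta-1/2$, then $\sum\|g_t\|^2<\infty$ and (D$_0$) holds.

Now let $\beta\le1/2$, and truncate to the rays with $u_t=e^{it^\beta}$. Then $\|\Delta u_t\|^2\le1/t$, and \eqref{steer} gives $\|Z_t\|\ge(1-2/t)\|Z_{t-1}\|+t^{\alpha-1}$. Multiplying by $t(t-1)$ and summing, we obtain
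$$
\liminf_{t\to\infty}t^{-\alpha}\|Z_t\|\ge\frac1{2+\alpha}.
$$
Thus, for $\alpha=0$, convergence holds under all admissible truncations if and only if $\beta>1/2$. For $\beta=1/2$ and $0<\alpha<1/2$, the truncated procedure tends to infinity.

\medskip\noindent{\bf Example 2}\quad Let $\ve_t=t^\alpha\xi_t$, where the $\xi_t$ are i.i.d.\ $N(0,{\bf 1})$ and $0\le\alpha<1/2$. By \cite{Sh}, every admissible sequence gives almost sure convergence. We show that the measurability requirement on the sets can be dropped if and only if $\alpha<1/4$.

Let $\alpha<1/4$. Take $g_0=0$, $g_t=(1-t^{-1/2})g_{t-1}+\ve_t/t$ and $b_t=t^{-1/2}g_{t-1}$. Then $E\|g_t\|^2=O(t^{2\alpha-3/2})$ and $E\|b_t\|=O(t^{\alpha-5/4})$. Both are summable, so (D$_0$) holds almost surely.

Let $\alpha\ge1/4$. Cut $I_k$ into blocks of length $\lfloor\sqrt{n_k}\rfloor$, and put $w_t=0$ on the remainder. On each block let $w_t$ be a tent function of height $\pm1$, with the sign that makes the block sum of $\gm_tw_t\ve_t^1$ non-negative. The sums $\sum_{I_k}(\Delta w_t)^2$ are bounded. By summation by parts and the Cauchy--Schwarz inequality, (D$_0$) would imply $\sum_{I_k}\gm_tw_t\ve^1_t\to0$.

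However, this is a sum of the order of $\sqrt{n_k}$ absolute values of independent centred normal variables, each with standard deviation of order $n_k^{\alpha-3/4}$. By Chebyshev's inequality, it exceeds a positive constant with probability tending to one. So (D$_0$) fails almost surely. By Theorem \ref{NS}, for almost every realisation some sequence of convex sets containing the root prevents convergence.

\medskip\noindent{\bf Example 3}\quad Let $\ve_t=\phi\ve_{t-1}+\xi_t$ be a stationary AR(1) process, with $|\phi|<1$ and $\xi_t$, $\cf_t$ as in Corollary \ref{Lin}. Condition (G) holds with $h=\phi\ve_0/(1-\phi)$ and $d_t=\xi_t/(1-\phi)$. By Theorem \ref{Exact},
$$
\lim_{n\to\infty}n\,\ce_n=\frac m{(1-\phi)^2}\left(1+\frac{m-1}m\cdot\frac{\phi^2}{1-\phi^2}\right).
$$
The first factor is the untruncated constant. The second is unbounded as $|\phi|\to1$.

\medskip\noindent{\bf Example 4}\quad In Corollary \ref{Lin} take $A(z)=(1-z)^{1/2-H}$, where $0<H<1$ and $H\ne1/2$. This is fractionally integrated noise with Hurst index $H$. Its spectral density is proportional to $|1-e^{ix}|^{1-2H}$, so the untruncated procedure $\bar Z_t$ has $E\|\bar Z_t\|^2\asymp t^{2H-2}$.

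For $j\ge1$ the $A_j$ have a common sign, and $|A_j|\asymp j^{H-3/2}$. Put $N=1/\eta$ and $c_k=\sum_{j\ge1}(1-\eta)^{j-1}A_{k+j}$. Then
$$
|c_k|\asymp Nk^{H-3/2}\quad(k\ge N),\qquad|c_k|\le C\big(N^{H-1/2}+(k+1)^{H-1/2}\big)\quad(k<N).
$$
Hence $q_1(\eta)\asymp q_2(\eta)\asymp\eta^{-H}$, and
$$
\ce_t\asymp t^{H-1}\asymp\big(E\|\bar Z_t\|^2\big)^{1/2}.
$$
The exponent is discontinuous at $H=1/2$. There the errors are martingale differences and $\ce_t\asymp t^{-1}$, whereas nearby values of $H$ give exponents close to $-1/2$.

A loss also occurs when the root is an interior point of the sets. Let $\xi_t$ be Gaussian and $\dl_t=t^{-\kappa}$, $\kappa>0$. If $\kappa>1-H$, choose $\tau\in[1/2,1)$ with $1-\tau H<\kappa$. Theorem \ref{Rate}(2) then gives a worst mean error of order at least $t^{-\tau(1-H)}$ over sequences with margin $\dl$. This exceeds $t^{H-1}$ by a power of $t$.

If $\kappa<1-H$, take any sequence with margin $\dl$. Since $\|\bar Z_t\|=O(t^{H-1}\sqrt{\log t})$ almost surely, $\bar Z_t\in U_t$ for large $t$. From then on $t\|Z_t-\bar Z_t\|$ does not increase, so $Z_t=\bar Z_t+O(1/t)$ almost surely. Thus $1-H$ is the critical exponent for the margin.

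\medskip\noindent{\bf Example 5}\quad In Corollary \ref{Lin} take Gaussian $\xi_t$ and $A(z)=\exp\{-(1+z)/(1-z)\}$. Since $|A|=1$ almost everywhere on the unit circle, the errors $\ve_t$ are i.i.d.\ $N(0,{\bf 1})$. By the Poisson formula, the right hand side in the corollary equals $(1-A(\lambda)^2)/(1-\lambda^2)$. Therefore $\ce_t\asymp t^{-1/2}$. So independent errors do not protect the rate if the sets use auxiliary information, here the past of $\xi_t$, that helps to predict them.

\section{Appendix}\label{App}

Write $\langle f_t\rangle=n^{-1}\sum_{t=1}^nEf_t$. The following consequence of the mean ergodic theorem is standard.

\begin{lemma}\label{Av}
Let $f\in L^p$ be $\cf_0$-measurable, where $p=1$ or $2$.
\begin{description}
\item[(1)] For each $\theta>0$ there is a bounded $\cf_0$-measurable $W$ with $\|f_t-Ef-\Delta W_t\|_p\le\theta$.
\item[(2)] Let $\pi_1,\dots,\pi_n$ be random variables, depending on $n$, such that $|\pi_t|\le1$ and $\sum_{t=2}^nE|\Delta\pi_t|=o(n)$. Then $\langle\pi_t(f_t-Ef)\rangle\to0$.
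\end{description}
\end{lemma}

\pf We may assume that $Ef=0$. For $W=\sum_{j=0}^{N-1}(1-(j+1)/N)f_{-j}$ we have $f_t-\Delta W_t=N^{-1}\sum_{j=0}^{N-1}f_{t-j}$, which tends to $0$ in $L^p$ as $N\to\infty$. Approximating $W$ by a bounded variable proves (1). Summation by parts gives $\langle\pi_t\Delta W_t\rangle\to0$ for bounded $W$, and (2) follows.\epf

\noindent{\bf The lower bound in Theorem \ref{Exact} when (G) holds.} If $\Lambda=0$, the untruncated procedure gives the bound. Let $\Lambda>0$. Let $v$ be a unit eigenvector of $\Gamma$ for $\lambda_{\min}(\Gamma)$, and write $x^\perp=x-(v^Tx)v$. We shall truncate to rays, so that $p_t^TS_t=0$. By \eqref{energy}, it suffices to achieve, for each $0<\theta<\sqrt\Lambda$,
\begin{equation}\label{goal}
\langle\|p_t+h_t\|^2\rangle\le\lambda_{\min}(\Gamma)+\theta^2+o(1).
\end{equation}

{\em Construction.} Put $f_t=(\ve_t+h_t)^\perp=(d_t+h_{t-1})^\perp$. Then $Ef_t=0$ and $E\|f_t\|^2\ge E\|h^\perp\|^2=\Lambda$. By Lemma \ref{Av}(1), there is a bounded $\cf_0$-measurable $W$, orthogonal to $v$, with $\|f_t-\Delta W_t\|_2\le\theta$. Put
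$$
\zeta_t=W_t^T\ve_t-\tfrac12\|\Delta W_t\|^2 .
$$
By stationarity and (G), $EW_t^Th_t=EW_{t-1}^Th_{t-1}=EW_{t-1}^Tf_t$. So $EW_t^T\ve_t=E(\Delta W_t)^Tf_t$, and
\begin{equation}\label{pos}
E\zeta_t=\tfrac12\left(E\|f_t\|^2-E\|f_t-\Delta W_t\|^2\right)>0 .
\end{equation}
Let $M=n^{1/4}$, with $n$ so large that $\|W\|\le M/2$. Write $r_t=\|S_t\|$ and $r_{-1}=0$. Define recursively
$$
\ell_t=M+r_{t-1},\qquad y_t=W_t/\ell_t,\qquad u_t=y_t+\sqrt{1-\|y_t\|^2}\;v,\qquad U_t={\cal C}(u_t,0).
$$
This sequence belongs to $\cu$. We have $S_t=r_tu_t$ and
$$
r_t=[r_{t-1}+s_t]^+,\qquad s_t=u_t^T\ve_t-\tfrac12r_{t-1}\|\Delta u_t\|^2 .
$$

{\em One-step estimates.} From now on constants may depend on $W$. We write $O_p(1/M)$ for a term whose $L^p$ norm is at most $C/M$, uniformly in $t$. We have
$$
\|u_t-v\|\le\frac CM,\qquad\|\Delta u_t-\Delta y_t\|\le\frac CM\|\Delta y_t\|,\qquad\ell_t\Delta y_t=\Delta W_t-y_{t-1}\Delta r_{t-1}.
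$$
These imply $\|\ell_t\Delta u_t-\Delta W_t\|\le C(1+|\Delta r_{t-1}|)/M$. Since $r_{t-1}\le\ell_t$ and $\|\Delta u_t\|\le C/M$, the term $r_{t-1}\|\Delta u_t\|^2$ obeys the same bound. Hence
$$
|\Delta r_t|\le|s_t|\le\|\ve_t\|+C(1+|\Delta r_{t-1}|)/M .
$$
For large $n$, induction gives $\|\Delta r_t\|_2\le\|\ve_0\|_2+1$ for all $t$. Consequently,
\begin{equation}\label{one}
\ell_t\Delta u_t=\Delta W_t+O_2(1/M),\qquad s_t=v^T\ve_t+O_2(1/M).
\end{equation}

{\em The radius is usually much larger than $M$.} Put $\pi_t=M/\ell_t\in(0,1]$. Since $|\Delta\pi_t|\le|\Delta r_{t-1}|/M$, Lemma \ref{Av}(2) applies to $\pi_t$. By the definition of $u_t$ and \eqref{one},
\begin{align*}
Mu_t^T\ve_t&=Mv^T\ve_t+\pi_tW_t^T\ve_t+O_1(1/M),\\
Mr_{t-1}\|\Delta u_t\|^2&\le\pi_t\|\ell_t\Delta u_t\|^2=\pi_t\|\Delta W_t\|^2+O_1(1/M).
\end{align*}
Thus $M\Delta r_t\ge Ms_t\ge Mv^T\ve_t+\pi_t\zeta_t+O_1(1/M)$. Take expectations, sum, and use \eqref{apr}:
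$$
\langle\pi_t\zeta_t\rangle\le\frac Mn\,Er_n+\frac CM\le Cn^{-1/4}.
$$
By Lemma \ref{Av}(2) and \eqref{pos}, $\langle\pi_t\rangle\to0$. Applying that lemma once more, we get
\begin{equation}\label{small}
\langle\pi_t(1+\|\ve_t\|^2)\rangle\to0 .
\end{equation}

{\em Conclusion.} We have $\Delta S_t=r_{t-1}\Delta u_t+u_t\Delta r_t$, $r_{t-1}=(1-\pi_t)\ell_t$ and $\Delta r_t=s_t+[r_{t-1}+s_t]^-$. So \eqref{one} gives
$$
\Delta S_t=(1-\pi_t)\Delta W_t+\left(v^T\ve_t+[r_{t-1}+v^T\ve_t]^-\right)v+O_2(1/M).
$$
If $\|\ve_t\|\le M$, then $(1-\pi_t)\|\ve_t\|\le r_{t-1}$. Hence
$$
[r_{t-1}+v^T\ve_t]^-\le\pi_t\|\ve_t\|+\|\ve_t\|\,\mathbb I\{\|\ve_t\|>M\}.
$$
Since $p_t=\ve_t-\Delta S_t$, it follows from \eqref{small} that
$$
p_t+h_t=(v^Th_t)v+(f_t-\Delta W_t)+\varrho_t,\qquad\langle\|\varrho_t\|^2\rangle\to0 .
$$
The first two vectors on the right are orthogonal. Their mean squares are $\lambda_{\min}(\Gamma)$ and at most $\theta^2$. This proves \eqref{goal}.\epf

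\noindent{\bf The lower bound in Theorem \ref{Exact} when (G) fails.} Suppose that $q_2(\eta)$ were bounded along a sequence $\eta\to0$. By \eqref{res}, a weak limit point of $h^\eta$ in $L^2$ would be a centred solution of $h=Q\ve_0+Qh$, and (G) would hold. So $q_2(\eta)\to\infty$.

We can therefore choose $\eta$ and $i$ so that the $i$-th coordinate $f$ of $h^\eta$ has an arbitrarily large norm $q=\|f\|_2$. Put
$$
W=\frac1{2q}\sum_{j=0}^\infty(1-\eta)^jf_{-j}.
$$
By stationarity and the definition of $h^\eta$, $EW_0\ve_1^i=q/2$. Also, $\Delta W_t=f_t/(2q)-\eta W_{t-1}$, so $\|\Delta W_t\|_2\le1$. Truncate $W$ to a large interval. We obtain a bounded $W$ with $\|\Delta W_t\|_2\le1$ and $EW_0\ve_1^i\ge q/3$.

For large $n$, let $U_t^\pm$ be the line spanned by $u_t^\pm=\varphi_i^\pm(W_{t-1}/\sqrt n)$. Then $S_t^\pm=r_t^\pm u_t^\pm$ with real $r_t^\pm$, and
$$
r_n^\pm=\sum_{t=1}^n\pi_t\,(u_t^\pm)^T\ve_t,\qquad\pi_t=\prod_{s=t+1}^n\left(1-\tfrac12\|\Delta u_s^\pm\|^2\right).
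$$
The weights $\pi_t$ are the same for both signs. They lie in $[0,1]$ and are non-decreasing in $t$, so Lemma \ref{Av}(2) applies. Moreover,
$$
E\pi_t\ge1-\frac1{2n}\sum_{s=t+1}^nE(\Delta W_{s-1})^2\ge\frac12 .
$$
Therefore
$$
\frac{E(r_n^++r_n^-)}{2\sqrt n}=\frac1{\sqrt2}\,\langle\pi_tW_{t-1}\ve_t^i\rangle\ge\frac q{6\sqrt2}-o(1).
$$
It follows that $\liminf n\,\ce_n\ge q^2/72$. Since $q$ can be arbitrarily large, $n\,\ce_n\to\infty$.\epf

\end{document}
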